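# Almost-Linear Query Algorithms for Lopsided Bipartite Flows with Applications to Display Ads and Hypergraph Cuts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A lopsided bipartite network has $n$ advertisers on one side and too many impressions to list on the other. Suppose it is accessible only through queries for the total inventory available to a set of advertisers. For integer demands and capacities of total size at most $N$, we give a randomized polynomial-time algorithm that decides exactly whether all demands can be met, using $n^{1+o(1)}\log^{O(1)}N$ queries. Previously known bounds were quadratic in $n$, and the exponent 1 is optimal. More generally, the algorithm minimizes any integer-valued sum of concave functions of nonnegative linear functions, bounded by $N$, from values of the sum alone. This gives the same bound on the number of cut queries needed for minimum $s$–$t$ cuts and global minimum cuts in integer-weighted hypergraphs of arbitrary rank.

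**Keywords:** Bipartite Matching, Display Advertising, Submodular Minimization, Cut Queries

## 1. INTRODUCTION

A publisher that guarantees delivery of display ads must know whether it can honor its contracts. Charles, Chickering, Devanur, Jain and Sanghi [8] model this *existence problem* by a bipartite graph with a set $A$ of $n$ advertisers and a set $I$ of impressions that is too large to store. They give an approximate test based on samples. They also give an exact method, based on the ellipsoid algorithm, that sees the graph only through the neighborhood sizes $|\Gamma(S)|$ for $S\subseteq A$. We ask how many such queries an exact answer requires.

We allow arbitrary capacities. Advertiser $a$ demands $B_a$ slots. Each $i\in I$ offers $c_i$ slots, of which $a$ may take at most $u_i(a)$. This covers pages with several slots, and users subject to frequency caps. Write $x(S)=\sum_{a\in S}x(a)$ for a vector $x$. An *inventory query* returns
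$$\mathrm{inv}(S)=\sum_{i\in I}\min\{c_i,\,u_i(S)\},$$
which is $|\Gamma(S)|$ for unit capacities. By the max-flow min-cut theorem, the largest total demand that can be met is $\min_S\{\mathrm{inv}(S)+B(A\setminus S)\}$.

Call a set function *lopsided* if it is a finite sum
$$f(S)=\sum_i\phi_i(u_i(S)),$$
where each $u_i$ is a nonnegative vector and each $\phi_i$ is concave, but not necessarily monotone. Such functions are submodular. Our algorithm is not told the terms, and their number is unrestricted. Throughout, $n,N\ge2$. Our main results are the following.

**THEOREM 1.** *There is a randomized algorithm that, given $N$ and a value oracle for an integer-valued lopsided function $f$ on $n$ elements with $|f|\le N$, finds a minimizer with probability at least $1-1/n$. It makes $n^{1+o(1)}\log^{O(1)}N$ queries and runs in time polynomial in $n$ and $\log N$.*

**THEOREM 2.** *For nonnegative integer data of total size at most $N$, the following can be solved exactly, with high probability, in polynomial time and with $n^{1+o(1)}\log^{O(1)}N$ queries.*

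1. *The existence problem, and the largest total demand that can be met, from inventory queries.*
2. *Minimum $s$–$t$ cut and global minimum cut in a weighted $n$-vertex hypergraph of any rank, from cut queries.*
3. *Minimum $s$–$t$ cut in a weighted $n$-vertex directed graph, from cut queries.*

*The existence problem requires $\Omega(n/\log n)$ queries, even with unit data.*

Evaluating the allocation produced by a single ranking of the advertisers already costs $n$ queries. Our algorithm therefore evaluates only polylogarithmically many rankings. Between two evaluations, an online learner examines $n^{1+o(1)}$ rankings through very cheap random estimates. The results concern query complexity: we do not claim that the algorithm is practical, and it does not output a delivery plan.

### Related work

The best earlier bounds we know for these problems come from general submodular minimization: $O(n^2\log(nN))$ queries [16] and $O(n^2\log n)$ queries [11]. Algorithms for unbalanced bipartite flow [1] and for sums of concave functions [20] need the individual terms. The near-linear query algorithm for bipartite matching in [4] is near-linear in the size of both sides. The bound $\tilde O(nN^2)$ of [2], which improves on [6], is pseudopolynomial.

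Cut queries were introduced in [19]. For minimum $s$–$t$ cut in unweighted undirected graphs, $\tilde O(n^{3/2})$ queries suffice [21], and directed reachability has a subquadratic algorithm [3]. For weighted graphs, Lee [15] gives certificates of $O(n)$ queries. Chakrabarty and Liao [7] list an $O(n^{2-c})$-query algorithm for weighted $s$–$t$ cut as an open problem. For global cuts in hypergraphs they improve on $\tilde O(n^2)$ only in special cases. Theorem 2 addresses both questions for integer weights.

We use several known ideas: sampling differences of greedy vectors by binary search [6, 2], continuous exponential weights [10], low-diameter decompositions [17], the fact that random sets control the maximum of a nonnegative submodular function [12], and the inference of implications from large exchanges [13].

## 2. EXISTENCE PROBLEM: ALGORITHM

After doubling $N$ we may assume $f(\emptyset)=0$. On finitely many points, a concave function is an affine function plus a nonnegative combination of functions $\min\{c,\cdot\}$. So $f$ is a linear function plus a sum of *pieces* $\min\{c_i,u_i(S)\}$, with real $u_i\ge0$ and $0\le c_i\le u_i(A)$.

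By binary search it suffices to solve the following problem. Given an integer $\lambda$ with $|\lambda|\le N$, find a *violator*, that is, a set with $f(S)<\lambda$. We check $\emptyset$ and $A$ first and assume that neither is a violator. For the analysis, fix a violator $S^*$, with indicator vector $x^*$.

Write $f(a\mid S)=f(S\cup\{a\})-f(S)$. The *greedy vector* $g_\pi$ of a ranking $\pi$ of $A$ gives each $a$ its marginal value over its predecessors. By submodularity $g_\pi(S)\le f(S)$, with equality on prefixes of $\pi$. Hence the *deficit*
$$\mathrm{def}(\pi)=\lambda-g_\pi(S^*)$$
always lies between $1$ and $3nN$. A phase of the algorithm either finds a violator or halves an upper bound $\Lambda\ge1$ on the deficit. Halving cannot continue forever.

Let $q=\lceil C\log(nN)\rceil$ for a large constant $C$, and put $\epsilon=1/q$ and $\delta=\epsilon/(20n^2N)$. Constants hidden in $O(\epsilon)$ do not depend on $C$. The learning rate $\eta$ and the number of steps $R$ are chosen later.

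**Generic phase**

- Given $\pi_0$ and $\Lambda$, compute $g=g_{\pi_0}$. Let $\mathcal X=\{x\in[0,1]^A:|g\cdot x-\lambda|\le\Lambda\}$. Abort if $\mathcal X$ has zero volume.
- For $t=1,\dots,R$:
  - Let $p_t$ be the density on $\mathcal X$ proportional to $\exp(-\eta\sum_{s<t}\ell_s(x))$.
  - Call STEP$(p_t)$ to get a loss function $\ell_t$ and a description of a ranking $\pi_t$. Stop if it finds a violator.
- Return $\pi_t$ for a uniformly random $t$.

STEP uses a distribution $p$ on $\mathcal X$ only through its mean $m$ and the metric
$$d(a,b)=\mathbf E_p|x_a-x_b|+\delta\qquad(a\ne b).$$
Note that $|m_a-m_b|\le d(a,b)\le2$ and
$$\mathbf E_p(x_b-x_a)_+=\tfrac12\big(d(a,b)-\delta+m_b-m_a\big).\tag{1}$$

**THEOREM 3.** *There are a choice of STEP and a number $Z=n^{o(1)}\log^{O(1)}N$ with the following properties. STEP makes at most $Z$ queries. It describes a ranking $\pi$ that can be written out with $nZ$ further queries, and it returns a convex loss*
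$$\ell(x)=g\cdot x-\lambda+\omega\,(x_b-x_a)+\omega'(x_{b'}-x_{a'})_+$$
*with $\omega\,d(a,b)$ and $\omega'd(a',b')$ in $[0,Z\Lambda]$. If $\mathrm{def}(\pi_0)<\Lambda$, then for every distribution $p$ on $\mathcal X$, either STEP finds a violator with probability at least $1-\epsilon$, or*
$$\mathbf E\,\ell(x^*)\le-\mathbf E\,\mathrm{def}(\pi)+O(\epsilon)\Lambda\quad\text{and}\quad\mathbf E\,\mathbf E_p\,\ell(x)\ge-O(\epsilon)\Lambda.\tag{2}$$

In the first case we call $p$ *lucky*. If the learner has small regret against $x^*$, then (2) forces the average deficit to be small. The next section develops STEP together with its analysis.

## 3. EXISTENCE PROBLEM: ANALYSIS

### Exchanges

Let $D(S)=f(S)-g(S)$. Then $0\le D\le3nN$ and $D(S^*)<\Lambda$. Since $D$ is nonnegative and submodular,
$$D(S\cup T),\ D(S\cap T)\ \le\ D(S)+D(T).\tag{3}$$
Let $P_a$ be the set of predecessors of $a$ in $\pi_0$. For $S\not\ni a$ put
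$$\psi_a(S)=f(a\mid P_a)-f(a\mid P_a\cup S).$$
This is nondecreasing in $S$ and vanishes at $\emptyset$. For a prefix $P$ of $\pi_0$, telescoping gives
$$\sum_{a\in P\setminus S}\psi_a(S)=g(P\setminus S)-f(P\cup S)+f(S).$$
For $P=A$ the sum is $D(S)$. Since $g$ is known, binary search samples $a\notin S$ with probability $\psi_a(S)/D(S)$ in $O(\log n)$ queries.

Let $\pi$ be a ranking. If $b$ precedes $a$ in $\pi$, and $Q$ is the set of predecessors of $b$, put
$$F^\pi_{ab}=\psi_a(Q\cup\{b\})-\psi_a(Q)\ge0.$$
Otherwise put $F^\pi_{ab}=0$. The entry also vanishes when $b$ precedes $a$ in $\pi_0$. We have
$$(g_\pi-g)\cdot x=\sum_{a,b}F^\pi_{ab}\,(x_b-x_a),\tag{4}$$
because both sides equal $D(Q)$ at the indicator of each prefix $Q$ of $\pi$, and these indicators span $\mathbb R^A$.

Write $F^T$ for the matrix of the ranking obtained from $\pi_0$ by moving $T$ to the front. It is supported on pairs $a\notin T$, $b\in T$, and its entries sum to $D(T)$. Two binary searches sample a pair from $F^T/D(T)$.

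Let $y_i$ be the greedy vector of piece $i$ for $\pi_0$, and let $z_i=u_i-y_i$. Call a matrix $G$ *admissible* if $G=\sum_iG^i$, where
$$G^i\ge0,\qquad\sum_bG^i_{ab}\le y_i(a),\qquad\sum_aG^i_{ab}\le z_i(b).$$

**LEMMA 4.** *Every $F^T$ is admissible. If $G$ is admissible, then $\sum_{a\notin S,\,b\in S}G_{ab}\le D(S)$ for all $S$.*

PROOF. The matrix $F^T$ is the sum of the corresponding matrices of the pieces. Let $y_i'$ be the greedy vector of piece $i$ after $T$ is moved to the front. By (4), the matrix of that piece has row sums $y_i(a)-y'_i(a)\le y_i(a)$ for $a\notin T$, and column sums $y'_i(b)-y_i(b)\le z_i(b)$ for $b\in T$.

For the second claim, piece $i$ contributes $\min\{c_i,u_i(S)\}-y_i(S)=\min\{y_i(A\setminus S),z_i(S)\}$ to $D(S)$. Both quantities in the minimum bound the contribution of $G^i$. □

### Choice of the target

Let $T_\tau=\{a:m_a\ge\tau\}$, so that $g\cdot m=\int_0^1g(T_\tau)\,d\tau$.

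We first dispose of a special case. Suppose some level set $T$ has $\lambda-g(T)>n^2\Lambda$, and the values of $m$ on $T$ exceed those outside $T$ by at least $\delta$. STEP queries $T$. If $T$ is a violator, $p$ is lucky. Otherwise $D(T)>n^2\Lambda$, and two binary searches that keep the half with the larger average find a pair with $F^T_{ab}>\Lambda$. By Lemma 4, $(x^*_b-x^*_a)_+=0$. STEP returns $\pi_0$ and
$$\ell(x)=g\cdot x-\lambda+2\Lambda(x_b-x_a)_+/d(a,b).$$
By (1) the last term has mean at least $\Lambda$, so (2) holds.

Outside this case, take the function $\min\{n^2\Lambda,(\lambda-g(T_\tau))_+\}$ on $[0,1]$, extended by zero. If its integral exceeds $\Lambda$, scale it down to have integral $\Lambda$. Call the result $h$, and put $H=\int h$. The truncation at $n^2\Lambda$ acts only on a set of measure at most $n\delta$, and $m\in\mathcal X$. Therefore
$$\Lambda\ \ge\ H\ \ge\ \lambda-g\cdot m-\epsilon\Lambda.\tag{5}$$
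If $H=0$, then $\pi_0$ and $\ell(x)=g\cdot x-\lambda$ satisfy (2). Assume $H>0$.

STEP queries $T_\tau$ for $q^2$ values of $\tau$ drawn from the density $h/H$. If the violating levels have $h$-mass more than $\epsilon\Lambda$, then $p$ is lucky. So we may assume
$$D(T_\tau)\ge h(\tau)\quad\text{outside a set of $h$-mass at most }\epsilon\Lambda.\tag{6}$$

Our target is a ranking with $(g_\pi-g)\cdot m$ about $H$ or more. Sorting by $m$ achieves this, but the resulting exchanges may be expensive to sample. We will sort only approximately, keep nearby elements together, and retain $\pi_0$ wherever the exchanges are too large.

### Choice of the ranking

Let $k=\lfloor\log_2n\rfloor+1$ and $\beta=6k$. The next lemma is the ball-growing decomposition of [17].

**LEMMA 5.** *For every $r>0$ one can partition $A$ into clusters, each with one of $k$ colors, so that the following holds. The functions $\varphi_U(a)=(1-d(a,U)/r)_+$ have supports of diameter at most $\beta r$, and clusters of the same color have disjoint supports.*

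PROOF. Among the available points, grow a ball in increments of $2r$ until the next increment fails to double its size. Make the ball a cluster, and set the next shell aside. Repeat until no point is available. This colors at least half of the points; continue on the shells with a new color. Every cluster has radius at most $2r\log_2n$, and clusters of one color are more than $2r$ apart. □

Pad each color with empty clusters, having $\varphi_U=0$, so that it has exactly $n$ clusters. For a family $X$ of clusters of one color let $\varphi_X=\sum_{U\in X}\varphi_U$. This function takes values in $[0,1]$ and is $1/r$-Lipschitz.

*Parameters.* Let $L$ be the least even integer above $2^{\sqrt{\log_2n}}q^9$. Put $\sigma_j=L^{2-j}$, and let $J$ be least with $\sigma_J\le\epsilon/n^3$. Then $J=O(\sqrt{\log n})$. Set
$$\gamma=\frac1{12\beta L^3},\qquad\kappa=2+2\ln\frac2\delta,\qquad M=Jk(L+1),\qquad K=\frac{16q\kappa M}{\epsilon}.$$
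For large $C$ we have $k,J,\kappa\le q$, and hence
$$128\,kJK/L^2\le\epsilon.\tag{7}$$

*Windows.* The window of level 0 is $[t-\sigma_0,t)$, with $t$ uniform in $(\sigma_0/2,\sigma_0]$. It contains $[0,1]$. Every window of level $j<J$ is cut into $L$ half-open children of length $\sigma_{j+1}$. Define
$$\mathrm{cap}_j(t)=\frac K{\sigma_j}\int_{t-\sigma_j}^th,$$
and write $\mathrm{cap}(V)=\mathrm{cap}_j(t)$ for $V=[t-\sigma_j,t)$. For every level $j$,
$$\sum_{V\text{ of level }j}\sigma_j\,\mathrm{cap}(V)=\int\mathrm{cap}_j(t)\,dt=KH.\tag{8}$$

*Tests.* A *shape* consists of a radius $r$, a height $s$, an offset $v$ and a color. For a real $t$ and a family $X$ of clusters of that radius and color, the corresponding *test* is
$$T_X=\{a:m_a+s\,\varphi_X(a)\ge t+v\}.$$
Each level $j<J$ has the following shapes in each color:

- $L$ *cutting* shapes, with $s=\sigma_{j+1}$, $r=s/\gamma$ and $v\in\{0,-s,\dots,-(L-1)s\}$;
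- one *probing* shape, with $s=3\sigma_j$, $r=6\sigma_j$ and $v=\sigma_j$.

There are $M$ shapes in total, and all have $s/r\le1/2$. A test of level $j$ is *heavy* if $D(T_X)>\mathrm{cap}_j(t)$. The tests of a window are those of its level with $t$ its upper endpoint.

For every window of level $j<J$ and each of its shapes, draw $q$ uniformly random families $X$. *Mark* the window if any of these tests is heavy. A window of level $j<J$ is *open* if neither it nor an ancestor is marked. Marks are evaluated only when needed, at $O(qkL)$ queries each.

In the analysis we also regard a window as marked if one of its shapes has $\Pr_X[\text{heavy}]\ge1/4$. This changes some mark with probability at most $(nNq)^{O(1)}(3/4)^q$. All quantities in (2) are at most $(nNq)^{O(1)}\Lambda$ in absolute value, so for large $C$ the convention changes their expectations by at most $\epsilon\Lambda$.

**LEMMA 6.** *Every test of an open window $V$ satisfies $D(T_X)\le4\,\mathrm{cap}(V)$.*

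PROOF. Since supports are disjoint, $X\mapsto T_X$ preserves unions and intersections. For a uniform family $Y$, each of $Y$, $Y\triangle X$, $Y^c$ and $Y^c\triangle X$ is uniform. So for some $Y$ none of the four tests is heavy. Apply (3) to
$$X=\big(Y\cup(Y\triangle X)\big)\cap\big(Y^c\cup(Y^c\triangle X)\big).\qquad\square$$

*Labels.* For $1\le j\le J$, the level-$j$ *label* of $a$ is a triple $(V,\chi,U)$. Here $V=[t-\sigma_j,t)$ is the window containing $m_a$, and $\chi$ is the least color in which some cluster $U$ of the decomposition with $r=\sigma_j/\gamma$ satisfies
$$m_a+\sigma_j\varphi_U(a)\ge t.$$
The cluster containing $a$ satisfies this inequality. The inequality forces $\varphi_U(a)>0$, so $U$ is unique.

*The ranking.* For every level and color, choose an independent uniform order of the $n$ clusters. Start with the single level-0 *cell* $A$. A level-$j$ cell whose window is open is split into level-$(j+1)$ cells according to labels. These are arranged by window, highest first, then by increasing color, then by the order of clusters. Every other cell is *final* and is ordered by $\pi_0$. This defines $\pi$. Writing it out requires at most $nJ$ marks.

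Two elements are *separated in $V$* if they share a cell whose window $V$ is open and they go to different subcells.

**LEMMA 7.** *Let $b$ precede $a$ in $\pi$, and let them be separated in a window $V$ of level $j$. Then:*

1. *$d(a,b)\le\beta\sigma_j/\gamma$;*
2. *$m_a-m_b\le\min\{\sigma_{j+1},\,\gamma\,d(a,b)\}$;*
3. *some cutting shape of $V$ has $\Pr_X[b\in T_X,\ a\notin T_X]\ge1/4$.*

PROOF. For $j\ge1$ a level-$j$ cell lies in one support, and for $j=0$ we use $d\le2$. This gives the first claim.

Let $(V',\chi,U)$ be the label of $b$ at level $j+1$. Take the cutting shape of color $\chi$ whose threshold $t+v$ is the top of $V'$. Then $b\in T_{\{U\}}$. Every element of that test has the label of $b$ or an earlier one, so $a\notin T_{\{U\}}$. Thus $m_a-m_b<\sigma_{j+1}(\varphi_U(b)-\varphi_U(a))$, which gives the second claim. For the third, it suffices that $X$ contains $U$ and omits the other cluster, if any, whose support contains $a$. □

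Call $\tau\in[0,1]$ *good* if its level-$J$ window contains no value $m_a$ and has no marked ancestor. For good $\tau$, the set $T_\tau$ splits no final cell. The next lemma shows that approximate sorting loses little.

**LEMMA 8.** *For every choice of the cluster orders,*
$$(g_\pi-g)\cdot m\ \ge\ \int_{\rm good}D(T_\tau)\,d\tau-\epsilon\Lambda.$$

PROOF. Let $V=[t-\sigma_j,t)$ be open and let $G$ be admissible. We use two bounds on the sum of the entries of $G$.

- **(A)** If $G$ is supported on pairs $(a,b)$ separated in $V$, with $b$ preceding $a$, the sum is at most $16kL\,\mathrm{cap}(V)$.
- **(B)** If $G$ is supported on pairs with $m_a<t+\sigma_j$, $m_b\ge t-2\sigma_j$ and $d(a,b)>6\beta\sigma_j$, the sum is at most $16k\,\mathrm{cap}(V)$.

In (A), one of the $kL$ cutting shapes puts $b$ inside and $a$ outside with probability at least $1/4$, by Lemma 7. In (B), one of the $k$ probing shapes does so: include the cluster containing $b$, and omit the cluster of that color, if any, whose support contains $a$. These clusters differ because $d(a,b)>6\beta\sigma_j$. Both bounds now follow from Lemmas 4 and 6.

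Fix a piece $i$. Give element $a$ the interval $[0,u_i(a)]$ of *units*, which inherit its value of $m$ and its distances. A greedy vector of the piece selects an initial segment of each interval, of total measure $c_i$. Let $Y$, $Y'$ and $Y''$ be the selections made by $\pi_0$, by $\pi$, and by decreasing order of $m$. If a selected unit and an unselected unit belong to different elements, the selected one comes first in the corresponding ranking. Any measure-preserving pairing of units inside $Y$ with units outside $Y$, summed over the pieces, defines an admissible matrix.

*Moves.* Pair $Y\setminus Y'$ with $Y'\setminus Y$, preserving measure. Call a pair $(e,e')$ a *move*, and call $(m_e-m_{e'})_+$ its *drop*. Let $\Delta$ be the integral of the drop over all moves of all pieces. Put $\Theta=16kJKH/L^2$. We claim that $\Delta\le2\Theta$.

The rankings $\pi_0$ and $\pi$ order the two ends of a move differently. So the ends are separated in some window $V$, say of level $l$. By (A) and (8), moves with drop at most $\sigma_{l+3}$ contribute at most $\Theta$ in total.

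Any other move has drop in $(\sigma_{j+3},\sigma_{j+2}]$ with $j\in\{l-1,l\}$, by Lemma 7. Here $j\ge0$, since a drop is at most $1=\sigma_2$. Its ends lie in an open window of level $j$, and their distance exceeds $\sigma_{j+3}/\gamma=12\beta\sigma_j$. By (B) and (8), these moves also contribute at most $\Theta$. This proves the claim.

*Mistakes.* Pair $Y'\setminus Y''$ with $Y''\setminus Y'$, preserving measure. Every such pair $(a,b)$ has $m_a\le m_b$. Call it a *mistake* if $(m_a,m_b]$ contains a good $\tau$, and let $\Delta'$ be the integral of the gap $m_b-m_a$ over all mistakes of all pieces. We claim that $\Delta'\le2\Delta+2\Theta$.

In a mistake, $a$ precedes $b$ in $\pi$ and they lie in different final cells. Hence $d(a,b)\ge(m_b-m_a)/\gamma$. We either charge the mistake to a move, or assign it a *witness* $(e,e')$ with $e\in Y$ and $e'\notin Y$.

- If exactly one of $a,b$ lies in $Y$, they form the witness, in the appropriate order.
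- If neither lies in $Y$, there is a move $(e,a)$. If $m_e\ge m_b$, charge that move. Otherwise let $e'$ be whichever of $a,b$ is farther from $e$.
- If both lie in $Y$, there is a move $(b,e')$. If $m_{e'}\le m_a$, charge that move. Otherwise let $e$ be whichever of $a,b$ is farther from $e'$.

A charged move has drop at least the gap, and it is charged at most twice. So the charged mistakes contribute at most $2\Delta$. Every witness satisfies
$$m_e\le m_b,\qquad m_{e'}\ge m_a,\qquad d(e,e')\ge d(a,b)/2.$$
Each unit occurs in at most two witnesses, so half their matrix is admissible.

The gap of a mistake exceeds $\sigma_J$ and is at most 1. It therefore lies in $(\sigma_{j+3},\sigma_{j+2}]$ for some $0\le j<J$. Assign the witness to the level-$j$ window of a good $\tau\in(m_a,m_b]$. This window is open, and the witness meets the conditions of (B). By (8), the mistakes with witnesses contribute at most $2\Theta$. This proves the second claim.

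Finally, $(g_\pi-g)\cdot m=\int_0^1(g_\pi-g)(T_\tau)\,d\tau$. The selection $Y''$ attains the value of its piece on every $T_\tau$. So at a good $\tau$, the integrand is $D(T_\tau)$ minus the measure of the mistakes crossing $\tau$. At any other $\tau$, it is at least minus the measure of the moves dropping across $\tau$. The total loss is at most $\Delta+\Delta'\le8\Theta\le\epsilon\Lambda$, by (7). □

### Choice of the linear term

To sample (4), we need one query set that contains the relevant predecessors of many different elements at once. We obtain it by choosing the set first, sampling an element, and only then deciding where that element stands in the ranking. The argument uses monotonicity of $\psi_a$, but no subadditivity, which can fail for general capacities.

**LEMMA 9.** *Given the windows and marks, one can sample $(\omega,a,b)$ so that*
$$\mathbf E\,\omega(x_b-x_a)=\mathbf E\,(g_\pi-g)\cdot x\quad\text{for all }x,$$
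*where the right side averages over the cluster orders. This takes $O(JqkL)$ queries. With $\nu=\sum_{l=1}^n1/l$, the output satisfies*
$$0\le\omega\,d(a,b)\le4kJ^2K(k\nu)^J\beta L\Lambda/\gamma.$$

PROOF. Let $Q_j(a)$ be the set of elements preceding the level-$j$ cell of $a$. Pairs within a final cell have $F^\pi_{ab}=0$. So every pair contributing to (4) has $b\in Q_j(a)\setminus Q_{j-1}(a)$ for a unique $j$.

The sampler works as follows. To *quit* means to output $\omega=0$.

1. Choose $j\in\{1,\dots,J\}$ uniformly. For a level-$j$ window $V_j$ with ancestors $V_0,\dots,V_{j-1}$, let $\bar c=\sum_{l<j}\mathrm{cap}(V_l)$. Choose $V_j$ with probability $\sigma_j\bar c/(jKH)$; these probabilities sum to 1 by (8). Quit unless $V_{j-1}$ is open.
2. Draw all cluster orders. For each $1\le l\le j$, choose a uniform color $\chi_l$, and choose $n_l\in\{0,\dots,n-1\}$ with probability $1/(\nu(n-n_l))$. Let $X_l$ consist of the first $n_l$ clusters of that level and color.
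3. For each $l$, consider the cutting tests of $V_{l-1}$ whose threshold is the top of $V_l$. Take the one using $X_l$ in color $\chi_l$, and the one using all clusters in each earlier color. Let $T$ be the union of these tests over all $l$. By (3) and Lemma 6, $D(T)\le4k\bar c$. (Quit if this fails because of an erroneous mark.)
4. Select each $a\notin T$ with probability $\psi_a(T)/(4k\bar c)$, and quit with the remaining probability. Also quit unless, for each $l\le j$, the label of $a$ is $(V_l,\chi_l,U_l)$ for some $U_l$.
5. Move each $U_l$ to position $n_l+1$ in its order, and let $\pi'$ be the resulting ranking. In $\pi'$ we have $Q_j(a)\subseteq T$. Select each $b\in Q_j(a)\setminus Q_{j-1}(a)$ with probability $F^{\pi'}_{ab}/\psi_a(T)$, and quit with the remaining probability.
6. Output $(a,b)$ and $\omega=4kJjKH(k\nu)^j/\sigma_j$.

The probabilities in step 5 sum to at most $\psi_a(Q_j(a))/\psi_a(T)\le1$.

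Fix $j$ and $a$, and condition on choosing the window of $a$. When the colors match, $a\notin T$ holds exactly when $U_l\notin X_l$ for all $l$. Each order with $U_l$ at position $n_l+1$ arises from exactly $n-n_l$ such original orders. Hence the probability of matching the color, having $U_l\notin X_l$, and obtaining any specified modified order is $1/(k\nu\,n!)$.

It follows that the probability of outputting $(a,b)$ at level $j$ is
$$\frac1J\cdot\frac{\sigma_j\bar c}{jKH}\cdot\frac{(k\nu)^{-j}}{4k\bar c}\cdot\mathbf E\big[F^\pi_{ab}\,\mathbf 1\{b\in Q_j(a)\setminus Q_{j-1}(a)\}\big].$$
The factor before the expectation is $1/\omega$. If $\bar c=0$, the same construction gives $D(T)=0$, so the expectation vanishes. Unbiasedness follows from (4), and the size bound follows from Lemma 7.

To carry out step 5, draw a uniform number in $(0,\psi_a(T)]$ and find the first prefix of $Q_j(a)$ at which $\psi_a$ reaches it. Descend through the cells to do so, using one mark and one binary search per level. □

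### Choice of the penalty

Marked windows prevent us from reaching the target. The last term of the loss compensates for this. For a shape of level $j$, let $\rho(t)=\Pr_X[\text{the test at }t\text{ is heavy}]$, and put
$$\Omega=\sum_{\rm shapes}\int\mathrm{cap}_j(t)\,\rho(t)\,dt.$$
A shape causes a window to be marked with probability at most $q\rho(t)$, also under our convention. The upper endpoints of level-$j$ windows have intensity at most $2/\sigma_j$ on the line. Therefore
$$\mathbf E\sum_{V\text{ marked}}\int_Vh\ \le\ \frac{2q\,\Omega}K=\frac{\epsilon\,\Omega}{8\kappa M}.\tag{9}$$

To generate the penalty, choose a uniform shape, a uniform family $X$, and $t$ with density $\mathrm{cap}_j(t)/(KH)$. If the resulting test $T$ is not heavy, put $\omega'=0$. Otherwise draw $(a',b')$ from $F^T/D(T)$ and put
$$\omega'=\frac{\epsilon KH}{\kappa\,d(a',b')}.$$

**LEMMA 10.** *The function $\mathcal P(x)=\mathbf E\,\omega'(x_{b'}-x_{a'})_+$ satisfies*
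$$\mathcal P(x^*)\le\epsilon\Lambda\qquad\text{and}\qquad\mathbf E_p\,\mathcal P(x)\ge\frac{\epsilon\,\Omega}{8\kappa M}-\epsilon\Lambda.$$

PROOF. Fix the shape and $X$. Put $\theta=m+s\varphi_X-v$, so that the test is $T(t)=\{a:\theta_a\ge t\}$. A pair in the support of $F^{T(t)}$ has
$$\theta_a<t\le\theta_b\qquad\text{and}\qquad\theta_b-\theta_a\le\tfrac32d(a,b).$$
On heavy tests $\mathrm{cap}_j(t)<D(T(t))$. So the expected coefficient of $(x_b-x_a)_+$ is at most $\epsilon G_{ab}$, where
$$G_{ab}=\frac1\kappa\int\frac{F^{T(t)}_{ab}}{d(a,b)}\,dt.$$
Split $F^{T(t)}$ into pieces as in Lemma 4. Since $d(a,b)\ge\max\{\delta,(t-\theta_a)/2\}$, row $a$ of $G^i$ sums to at most
$$\frac{y_i(a)}\kappa\int_0^4\frac{dw}{\max\{\delta,w/2\}}=y_i(a).$$
The same calculation with $\theta_b-t$ bounds column $b$ by $z_i(b)$. Thus $G$ is admissible, and $\mathcal P(x^*)\le\epsilon D(S^*)\le\epsilon\Lambda$.

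For the second bound, $\theta_b>\theta_a$ and $s/r\le1/2$ give $m_b-m_a\ge-d(a,b)/2$. By (1), $\mathbf E_p(x_b-x_a)_+\ge d(a,b)/8$ whenever $d(a,b)\ge4\delta$. A shorter pair can be sampled only if $t$ lies within $6\delta$ above some $\theta_a$. Those $t$ have measure at most $6n\delta$, and $\mathrm{cap}_j(t)\le3nN$ on heavy tests. Discarding them costs at most $18n^2N\delta\le\epsilon\Lambda$. □

PROOF OF THEOREM 3. STEP returns $\pi$ and the loss built from Lemmas 9 and 10. Since $(k\nu)^J=2^{O(\sqrt{\log n}\log\log n)}$, the size and query bounds hold for some $Z=n^{o(1)}\log^{O(1)}N$.

The first inequality of (2) is immediate from Lemmas 9 and 10. For the second, the level-$J$ windows containing a value $m_a$ have $h$-mass at most $n\sigma_J\cdot n^2\Lambda\le\epsilon\Lambda$. So Lemma 8, (6) and (9) give
$$\mathbf E\,(g_\pi-g)\cdot m\ \ge\ H-\frac{\epsilon\,\Omega}{8\kappa M}-3\epsilon\Lambda.$$
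Adding the penalty cancels the term in $\Omega$, and (5) completes the proof. □

### Choice of the number of steps

PROOF OF THEOREM 1. Suppose $\mathrm{def}(\pi_0)<\Lambda$. Then $|g\cdot x^*-\lambda|<\Lambda$, so $\mathcal X$ contains $x^*$ and has positive volume. Set
$$\eta=\frac\epsilon{Z^2\Lambda},\qquad\alpha=\frac{\epsilon\delta}{6Z},\qquad R=\left\lceil\frac{nZ^2\ln(1/\alpha)}{\epsilon^2}\right\rceil.$$

Each $p_t$ is log-concave. Borell's lemma [5] gives an absolute constant $c>0$ such that $\mathbf E\exp(c|W|/\mathbf E|W|)\le2$ for every nonzero linear functional $W$ of a vector with log-concave density. Apply it to the two coordinate differences in $\ell_t$. With the size bounds of Theorem 3 and the inequality $e^{-w}\le1-w+w^2e^{|w|}$, we get
$$\ln\mathbf E_{p_t}e^{-\eta\ell_t}\le-\eta\,\mathbf E_{p_t}\ell_t+O\big((\eta Z\Lambda)^2\big).$$
The left sides sum to the logarithm of the average of $\exp(-\eta\sum_t\ell_t)$ over $\mathcal X$.

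The set $(1-\alpha)x^*+\alpha\mathcal X$ has relative volume $\alpha^n$. On it, convexity and $|\ell_t|\le3Z\Lambda/\delta$ give $\ell_t(x)\le\ell_t(x^*)+\epsilon\Lambda$. Consequently
$$\frac1R\sum_t\big(\mathbf E_{p_t}\ell_t-\ell_t(x^*)\big)\le\frac{n\ln(1/\alpha)}{\eta R}+O(\eta Z^2\Lambda^2)+\epsilon\Lambda=O(\epsilon)\Lambda.\tag{10}$$

For the analysis, replace all losses and deficits by zero from the first lucky step onward, and let the process continue if a violator is found at an earlier step. Then (2) holds at every step, conditionally on the past. Together with (10), it shows that the expected deficit at a uniform step is $O(\epsilon)\Lambda$. Deficits are nonnegative. So by Markov's inequality, with probability $1-O(\epsilon)$ the phase finds a violator or returns a ranking of deficit below $\Lambda/2$.

Start with any ranking and with $\Lambda$ the least power of two above $3nN$. Run phases, halving $\Lambda$, until it reaches 1. A deficit below 1 is impossible. Hence, for large $C$, a violator is found with probability at least $1/2$. Each phase makes $O(RZ)$ queries. Every reported violator has been queried, so repetition and binary search on $\lambda$ give the stated success probability and query bound.

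It remains to bound the running time. Theorem 3 applies to any distribution on $\mathcal X$, so we may give STEP the empirical distribution of polynomially many samples from $p_t$. By Borell's lemma and Chebyshev's inequality, with high probability in every step:

- each $\mathbf E_{p_t}(x_b-x_a)_+$ is estimated within $\epsilon\,d(a,b)/(10Z)$;
- $\mathbf E_{p_t}\,g\cdot x$ is estimated within $\epsilon\Lambda$.

This changes the size bounds by at most a factor of 2, and $\mathbf E_{p_t}\ell_t$ by $O(\epsilon)\Lambda$. Rounding $\omega,\omega'$ down to $O(\log(nN))$ bits adds errors of the same order. Thus $-\ln p_t$ is, up to a constant, an explicit convex piecewise-linear function of polynomial description length on an explicit polytope. Such a density can be sampled in polynomial time within any inverse-polynomial total variation distance [18]. There are polynomially many windows, so the other operations of STEP also take polynomial time. □

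## 4. APPLICATIONS AND A LOWER BOUND

PROOF OF THEOREM 2. For the first item, minimize the lopsided function $\mathrm{inv}(S)+B(A\setminus S)$. All demands can be met exactly when its minimum is $B(A)$.

A hyperedge $e$ contributes its weight times
$$\min\{1,\ |S\cap e|,\ |e|-|S\cap e|\}$$
to a cut, and this is concave in $|S\cap e|$. A directed edge $(a,b)$ contributes its weight times $\min\{1,|S\cap\{a,b\}|\}-\mathbf 1\{b\in S\}$. So both cut functions are lopsided. Restricting a lopsided function to an interval $\{S:X\subseteq S\subseteq Y\}$ gives a lopsided function on $Y\setminus X$. Theorem 1 therefore finds minimum $s$–$t$ cuts.

For global cuts we use the isolating-cut reduction of Chekuri and Quanrud [9]. With high probability, it finds a nontrivial minimizer of a symmetric submodular function by minimizing over intervals with $\sum|Y\setminus X|=n\log^{O(1)}n$. Apply Theorem 1 to each interval $O(\log n)$ times and keep the best answer.

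For the lower bound, let two players hold sets $X,Y\subseteq A$. Every advertiser demands one impression. Give $a$ one private impression if $a\notin X$, and another if $a\notin Y$. The demands can be met exactly when $X\cap Y=\emptyset$. The players can compute $\mathrm{inv}(S)=|S\setminus X|+|S\setminus Y|$ with $O(\log n)$ bits of communication. Deciding disjointness with bounded error requires $\Omega(n)$ bits [14]. □

## 5. CONCLUDING REMARKS

For polynomially bounded data, the exact existence problem has query complexity $n^{1\pm o(1)}$, with or without general capacities.

Two questions remain open. The first is whether a delivery plan, as in the representation problem of [8], can be computed with the same number of queries. The second is whether Theorem 1 extends to all submodular functions. The sampler of Lemma 9 already applies to them. The form of $f$ enters only through admissibility and the pairing argument of Lemma 8.
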